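# On Block Term Decompositions with Large Terms: Generic Uniqueness up to the Volume Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sums of a fixed number $R$ of block terms whose multilinear ranks are fixed positive fractions $(\lambda_r,\mu_r,\nu_r)$ of the sides of a large third-order tensor, each side being small compared with the product of the other two. Suppose that all fractions are below $1/2$, and that either all $\nu_r<2/5$, or the terms have the same fractions and $R\neq 9$. We prove that the decomposition is generically unique if $\sum_r\lambda_r\mu_r\nu_r<1$. If this sum exceeds $1$, every tensor has such a decomposition and none is unique. For $R\geq2$ equal cubic terms in a cubic tensor, $R\neq 9$, the threshold ratio of the sides is $\min\{1/2,R^{-1/3}\}$.**

## I. INTRODUCTION

A *block term decomposition* (**BTD**) writes a tensor as a sum of tensors of prescribed multilinear ranks. De Lathauwer [2] introduced it to model signal components that are too rich to have rank one. The components can be identified from their sum only if the decomposition is unique, so one wants to know how many terms of a given size a tensor can hold before uniqueness is lost.

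Much is known for terms of multilinear rank $(L_r,L_r,1)$; see [3]–[5]. Yang, Kang, Peng, Liu and Cheng [1] treated such terms geometrically. They considered a few terms whose ranks are comparable with the sides of the tensor, so that their subspaces overlap, and they showed experimentally that compressing the data too far destroys the separation.

Less is known for terms of general multilinear rank $(L,M,N)$ in an $I\times J\times K$ tensor. The conditions in [2] involve full column ranks or block Kruskal ranks, and the number of terms they allow is linear in $I/L$, $J/M$, $K/N$. Yang [5] proved that a join of subspace varieties is nondefective when each side is at least the sum of the corresponding ranks, and computed defects for two terms. For terms depending on $d$ parameters, Blomenhofer and Casarotti [6] proved nondefectivity for $R\le IJK/d-d$ (see [7] for joins), and Massarenti and Mella [8] showed how to pass from nondefectivity to uniqueness. That bound is nearly optimal for small terms, but it is empty once $d^2>IJK$.

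This paper concerns a fixed number of terms that occupy fixed positive fractions $(\lambda_r,\mu_r,\nu_r)$ of the three sides. Uniqueness requires the cores to have no more entries than the tensor, that is, $\sum_r\lambda_r\mu_r\nu_r\le1$. We show that the strict inequality is sufficient for large tensors in which each side is small compared with the product of the other two. We assume that all fractions are below $1/2$, and that either all $\nu_r<2/5$ or the terms have equal fractions and $R\ne9$ (Theorem IV.1). For example, take cubic terms whose sides are $0.3$ times those of a large cubic tensor. Kruskal-type counting allows $3$ of them. We obtain generic uniqueness for $37$, and $38$ terms represent every tensor.

Several ideas are borrowed. Section II uses the contact locus method of Chiantini and Ottaviani [9] and ends with the rank argument behind De Lathauwer's criterion [3] (Theorem II.1 in [1]). Lemma III.1 is a fractional form of the splitting method of Abo, Ottaviani and Peterson [10]. The dimension counts in Lemma III.2 follow Schofield [11] and Crawley-Boevey [12], and the cyclic grading in Lemma III.3 is a covering construction in the spirit of [13].

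### A. Block terms in geometric language

Let $A,B,C$ be complex vector spaces of dimensions $I,J,K$. *Generic* means outside a proper algebraic subset. Generic uniqueness over $\mathbb C$ implies uniqueness for almost all real factor matrices and cores.

**Definition I.1.** A *box* of size $(L,M,N)$ is a subspace $A'\otimes B'\otimes C'\subset A\otimes B\otimes C$ whose factors have dimensions $L,M,N$. A *block term* of that size is an element of such a box. Boxes are *independent* if their sum is direct.

**Definition I.2.** Let $X_r$ be the irreducible variety of block terms of size $(L_r,M_r,N_r)$, $1\le r\le R$. A decomposition $\mathcal T=\sum_r\mathcal T_r$ with $\mathcal T_r\in X_r$ is *essentially unique* if every other decomposition of this form has the same summands up to order. The BTD is *generically unique* if this holds for generic $(\mathcal T_1,\dots,\mathcal T_R)\in\prod_rX_r$.

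If the terms lie in dependent boxes, we can add any multiple of a linear relation to them. Such a decomposition is never essentially unique.

**Definition I.3.** A *profile* is a list of triples $(\lambda_r,\mu_r,\nu_r)\in[0,1]^3$, $1\le r\le R$. Its *volume* is $v=\sum_r\lambda_r\mu_r\nu_r$. A rational profile is *realizable* if, for some $I,J,K\geq1$, there are independent boxes of sizes $(\lambda_rI,\mu_rJ,\nu_rK)$. A sequence of formats *tends to* a profile if
$$\Big(\frac{L_r}{I},\frac{M_r}{J},\frac{N_r}{K}\Big)\to(\lambda_r,\mu_r,\nu_r),\qquad \frac{I}{JK},\ \frac{J}{IK},\ \frac{K}{IJ}\to0 .$$
The last condition forces $I,J,K\to\infty$.

Suppose that $\mathcal T_r$ has multilinear rank exactly $(L_r,M_r,N_r)$. It then lies in a unique box $\Pi_r=A_r\otimes B_r\otimes C_r$ of that size and is a smooth point of $X_r$ (see [15] and [5, Lemma 2.17]). Fix complements of $A_r,B_r,C_r$. Let $\xi=(\xi_A,\xi_B,\xi_C)$ denote a triple of linear maps from these subspaces to their complements, acting by
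$$\xi\cdot \mathcal S=(\xi_A\otimes1\otimes1+1\otimes\xi_B\otimes1+1\otimes1\otimes\xi_C)\,\mathcal S .$$
Every vector of the tangent space $\mathbb T_r$ of $X_r$ at $\mathcal T_r$ is uniquely of the form $\mathcal S+\xi\cdot\mathcal T_r$ with $\mathcal S\in\Pi_r$. In particular $\mathbb T_r\supset A\otimes\mathcal T_r(A^*)$, where $\mathcal T_r(A^*)\subset B_r\otimes C_r$ is the span of the first-mode slices. The same holds in the other modes.

### B. Outline of the paper

Section II reduces generic uniqueness to the independence of boxes in a slightly smaller tensor. Section III constructs independent boxes that fill the whole volume. Section IV combines the two, and Section V gives a consequence for compression in blind signal separation.

## II. A CRITERION OF UNIQUENESS

**Theorem II.1.** Let $a,b,c$ be positive integers such that, for all $r$,
$$a+3\le L_r<bc,\qquad b+3\le M_r<ac,\qquad c+3\le N_r<ab .$$
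Suppose that a tensor space of format $(I-Ra-1)\times(J-Rb-1)\times(K-Rc-1)$ contains independent boxes of sizes $(L_r-a,M_r-b,N_r-c)$. Then the join of $X_1,\dots,X_R$ has dimension $\sum_r\dim X_r$, and the BTD is generically unique.

*Proof.* Put $\mathbb T=\sum_r\mathbb T_r$. We first show that generic terms have the following properties, for all $r$.

1. The sum $\sum_r\mathbb T_r$ is direct.
2. If $\xi\cdot\Pi_r\subset\mathbb T$, then $\xi=0$.
3. If $e\in B_r\otimes C_r$ and $A\otimes e\subset\mathbb T$, then $e\in\mathcal T_r(A^*)$; likewise in the second mode.
4. If $\mathcal S\in\Pi_r$, $\mathcal S(A^*)\subset\mathcal T_r(A^*)$ and $\mathcal S(B^*)\subset\mathcal T_r(B^*)$, then $\mathcal S\in\mathbb C\mathcal T_r$.

*Step 1: properties 1–3.* Property 1 is open among terms of full multilinear rank. Where it holds, properties 2 and 3 are maximal rank conditions. One example therefore suffices.

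Write
$$A=\hat A\oplus A^1\oplus\dots\oplus A^R\oplus\mathbb Ca_0,\qquad \dim A^r=a,$$
and split $B$ and $C$ in the same way. Take independent boxes $\hat A_r\otimes\hat B_r\otimes\hat C_r$ in $\hat A\otimes\hat B\otimes\hat C$ as in the hypothesis, and set
$$A_r=\hat A_r\oplus A^r,\qquad B_r=\hat B_r\oplus B^r,\qquad C_r=\hat C_r\oplus C^r.$$
The boxes $\Pi_r$ are independent, because a component involving $A^r$, $B^r$ or $C^r$ occurs only in $\Pi_r$.

Choose $\mathcal T_r\in\Pi_r$ generic. Since $L_r<bc$, its projection $\bar{\mathcal T}_r\in A_r\otimes B^r\otimes C^r$ has first-mode rank $L_r$, and $\bar{\mathcal T}_r(A^*)$ is a proper subspace of $B^r\otimes C^r$. Consider the projection
$$\pi_r:A\otimes B\otimes C\to(A/A_r)\otimes B^r\otimes C^r .$$
It kills $\mathbb T_s$ for $s\ne r$, since $\mathbb T_s\subset A\otimes B_s\otimes C+A\otimes B\otimes C_s$. It sends $\mathcal S+\xi\cdot\mathcal T_r$ to $(\xi_A\otimes1\otimes1)\bar{\mathcal T}_r$, which vanishes only if $\xi_A=0$. There are analogous projections in the other two modes. Hence a sum of tangent vectors that is killed by all $3R$ projections has all its $\xi$'s equal to zero. Together with the independence of the boxes, this proves property 1.

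We also have $\pi_r(\mathbb T)=(A/A_r)\otimes\bar{\mathcal T}_r(A^*)$, while $\pi_r(\xi\cdot\Pi_r)=\operatorname{im}\xi_A\otimes B^r\otimes C^r$. So $\xi\cdot\Pi_r\subset\mathbb T$ forces $\xi_A=0$, and similarly $\xi_B=\xi_C=0$. This is property 2.

For property 3, apply $\pi_r$ to $a_0\otimes e\in\mathbb T$. The projection of $e$ to $B^r\otimes C^r$ then lies in $\bar{\mathcal T}_r(A^*)$. After subtracting an element of $\mathcal T_r(A^*)$ from $e$, we may assume that this projection is zero. Now all $3R$ projections kill $a_0\otimes e$, so $a_0\otimes e\in\sum_s\Pi_s$. No $\Pi_s$ involves $a_0$, and hence $e=0$. The second mode is symmetric.

*Step 2: property 4.* By symmetry assume $L_r\le M_r$. Let $G_1,\dots,G_{N_r}$ be the $L_r\times M_r$ slices of $\mathcal T_r$. The hypothesis on $\mathcal S$ says that its slices are $PG_k=G_kP'$ for some square matrices $P,P'$. It suffices to find one tensor for which these equations have only scalar solutions.

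Take $G_1=[\,\mathrm{Id}\ \ 0\,]$, $G_2=HG_1$ and $G_3=H'G_1$, where only scalars commute with both $H$ and $H'$. Since $M_r<cL_r$, we can choose $c$ further slices whose rows span $\mathbb C^{M_r}$. The first three equations show that $P$ commutes with $H$ and $H'$, so $P$ is a scalar. The others show that $P'$ is the same scalar.

*Step 3: uniqueness.* Let $\Omega\subset\prod_rX_r$ be a dense open set on which the terms have full multilinear rank, properties 1–4 hold, and $A_s\not\subset A_r$ for $s\neq r$. By property 1, the join $Z$ has dimension $\sum_r\dim X_r$. The image of the complement of $\Omega$ has smaller dimension. Thus a generic $\mathcal T\in Z$ is a smooth point all of whose decompositions lie in $\Omega$.

Let $\sum_r\mathcal T_r=\sum_s\mathcal T'_s$ be two such decompositions. At each of them, addition is a local analytic isomorphism onto $Z$. In particular, both give the same space $\mathbb T$, namely the tangent space of $Z$ at $\mathcal T$.

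Fix $s$. For small $t$, the tangent space of $Z$ at $\mathcal T+t\mathcal T_s'$ is still $\mathbb T$, because rescaling a term does not change its tangent space. Lift this line near the first decomposition:
$$\mathcal T+t\mathcal T'_s=\sum_r\mathcal Y_r(t),\qquad \mathcal Y_r(t)\in X_r,\quad \mathcal Y_r(0)=\mathcal T_r .$$
The tangent space of $X_r$ at $\mathcal Y_r(t)$ lies in $\mathbb T$. Write $\dot{\mathcal Y}_r(0)=\mathcal S+\xi\cdot\mathcal T_r$.

The box of $\mathcal Y_r(t)$ lies in $\mathbb T$ for all small $t$. Differentiating gives $\xi\cdot\Pi_r\subset\mathbb T$, so $\xi=0$ by property 2. Likewise $A\otimes\mathcal Y_r(t)(f)\subset\mathbb T$ for every $f\in A^*$, and differentiating gives $A\otimes\mathcal S(f)\subset\mathbb T$. The same holds in the second mode. By properties 3 and 4, $\mathcal S\in\mathbb C\mathcal T_r$. Consequently
$$\mathcal T'_s=\sum_r\kappa_{sr}\mathcal T_r$$
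for some scalars $\kappa_{sr}$. The matrix $[\kappa_{sr}]$ is invertible, because the $\mathcal T'_s$ are linearly independent.

By property 1 the spaces $\mathcal T_r(A^*)$ are independent. So the first-mode rank of $\mathcal T'_s$ is the dimension of $\sum_{r:\kappa_{sr}\ne0}A_r$. Choose a permutation $\sigma$ with all $\kappa_{s,\sigma(s)}\neq0$. Then $L_s\ge L_{\sigma(s)}$, and the inequality is strict if row $s$ has a second nonzero entry. Summing over $s$ shows that no row does. Since the two decompositions have the same sum, $\mathcal T'_s=\mathcal T_{\sigma(s)}$. □

**Example II.1.** Take $R=8$, terms of size $(99,99,99)$, and $a=b=c=10$. Eight coordinate boxes of side $89$ tile a cube of side $178=259-81$. So eight such terms are generically unique in a $259\times259\times259$ tensor. A factor matrix of full column rank would need $792$ rows.

## III. INDEPENDENCE OF BOXES

All profiles in this section are rational. Coordinate boxes leave gaps when the fractions do not divide $1$, and our aim is to show that general boxes need not.

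**Lemma III.1.**

(i) A realization in format $I\times J\times K$ gives one in every format whose sides are multiples of $I,J,K$. Realizability is preserved by decreasing entries, and by adding a triple with a zero entry.

(ii) For fixed $(\mu_r)$ and $(\nu_r)$, the vectors $(\lambda_r)$ giving realizable profiles are closed under rational convex combinations. The same holds in the other modes.

*Proof.* For (i), tensor a mode and its subspaces with an auxiliary space, and pass to smaller subspaces if necessary.

For (ii), use (i) to give two realizations the same $J$ and $K$. Independence is an open condition, so a generic choice of the $B_r$ and $C_r$ serves for both. Now take a direct sum of suitably many copies of the two configurations in the first mode. □

The next lemma concerns two modes. It has enough freedom in the numbers $w_r$ to let us move load from one place to another.

**Lemma III.2.** Let $\lambda_r\in[0,1]$ and $w_r\geq0$ be rational, with $\sum_r\lambda_rw_r\le1$. Assume that
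$$\lambda_1=\dots=\lambda_4=\tfrac12,\qquad w_1=w_2,\qquad w_3=w_4,$$
and that $\tau=2\min\{w_1,w_3\}$ is positive and satisfies $w_r\le\tau$ for $r>4$. Let $A_r\subset A$ be generic of dimension $\lambda_rI$. Then, for all large $m$ with $w_rm\in\mathbb Z$, there are linear maps $\psi_r:\mathbb C^{w_rm}\to\mathbb C^m$ such that
$$\sum_r1\otimes\psi_r:\ \bigoplus_rA_r\otimes\mathbb C^{w_rm}\longrightarrow A\otimes\mathbb C^m$$
is injective.

*Proof.* Discard the indices with $w_r=0$. For a subspace $W\subset A$, write $\dim W=yI$ and $\dim(W\cap A_r)=y_rI$. Put
$$\delta_r=y_r-\lambda_ry,\qquad t_r=y_r(1-y-\lambda_r+y_r)\geq0,\qquad Q=y(1-y)-\sum_rt_r .$$
For fixed $W$, prescribing $y_r$ is a condition of codimension $t_rI^2$ on $A_r$. Hence, for generic $A_r$, the subspaces $W$ with given $y$ and $(y_r)$ form a set that is empty or has dimension at most $QI^2$. In particular $Q\ge0$ for every $W$.

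Direct expansion gives
$$t_r=\tfrac14y(1-y)+\tfrac12\delta_r+\delta_r^2\quad(r\le4),$$
$$t_r-\delta_r=(\lambda_r-y_r)(y-y_r)\geq0\quad(\text{all }r).$$
Also $\delta_1+\delta_2\le0$ and $\delta_3+\delta_4\le0$, because $A_1\cap A_2=A_3\cap A_4=0$. Therefore
$$\sum_rw_ry_r-y\ \le\ \sum_rw_r\delta_r\ \le\ \frac\tau2\sum_{r\le4}\delta_r+\tau\sum_{r>4}t_r\ \le\ -\tau Q. \tag{1}$$

We now count the pairs $(\psi,x)$ in which $x=(x_r)$ is a nonzero kernel vector. Let $U_r\subset A_r$ be the smallest subspace with $x_r\in U_r\otimes\mathbb C^{w_rm}$, and let $W=\sum_rU_r$. Fix the dimensions of $U_r$, $W$ and $W\cap A_r$.

For given $x$, the linear map $\psi\mapsto\sum_r(1\otimes\psi_r)x_r$ has image $W\otimes\mathbb C^m$. So the pairs with these dimensions form a set of dimension at most
$$\dim\{\psi\}+d+m\varepsilon,\qquad \varepsilon=\sum_rw_r\dim U_r-\dim W,$$
where $d$ is the dimension of the family of tuples $(U_r)$. The number $d$ does not depend on $m$, and $\varepsilon\le0$ by (1).

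If $\varepsilon<0$, then $d+m\varepsilon<0$ for large $m$. If $\varepsilon=0$, then (1) forces $U_r=W\cap A_r$ and $Q=0$, so $d=0$. In every case the pairs have dimension at most $\dim\{\psi\}$. Since $x$ can be rescaled, their projection to the space of $\psi$ has smaller dimension. □

Call a triple *square* if $\lambda_r=\mu_r=1/2$.

**Lemma III.3.** Consider a profile of volume $1$ with $0<\lambda_r,\mu_r\le1/2$ and $0<\nu_r\le\nu^*$. Assume that at most one index has $\mu_r<1/2$, and that at most one further index has $\lambda_r<1/2$. Let $\Sigma$ be the sum of the $\nu_r$ over the square triples. If $\Sigma\ge8\nu^*$, the profile is realizable.

*Proof.* Write the nonsquare triples as $(\alpha,\frac12,\nu_5)$ and $(\alpha',\frac\theta2,\nu_6)$, and call them terms 5 and 6. If one is absent, give it third entry $0$ and omit it below. Put $\beta=\alpha'\nu_6\le\nu^*/2$ and $\gamma=(\Sigma-2)/4$. The volume equation reads
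$$2\gamma+\alpha\nu_5+\beta\theta=1. \tag{2}$$
It gives $4-2\nu^*\le\Sigma\le4$. Averaging the lower bound with $\Sigma\ge8\nu^*$ yields $\Sigma\geq2+3\nu^*$. Thus
$$\tfrac34\nu^*\le\gamma\le\tfrac12,\qquad \nu^*\le\tfrac12. \tag{3}$$

*Step 1: reduction to eight square terms.* There are at least eight square triples. The vector of their third entries is majorized by
$$(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\gamma,\gamma,\gamma,\gamma,0,\dots,0).$$
Indeed, the $j$th partial sum of this vector is at least $j\nu^*$ for $j=0,4,8$, hence for all $j\le8$, and it equals $\Sigma$ for $j\geq8$.

A majorized vector is a convex combination of permutations of the majorizing vector [14], and the coefficients can be taken rational. By Lemma III.1, we may therefore assume that the square triples are four copies of $(\frac12,\frac12,\frac12)$ and four copies of $(\frac12,\frac12,\gamma)$. Call the latter terms 1, 2, 3, 4.

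*Step 2: the construction.* Choose $p\ge3$ with $p\theta\in\mathbb Z$. For $i\in\mathbb Z/p$, put
$$\chi_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\in\{0,1\},\qquad F_i=\lfloor i\theta\rfloor-i\theta+\tfrac12 .$$
Then $|F_i|\le1/2$ and $F_i-F_{i-1}=\chi_i-\theta$. Let $S_r=\mathbb Z/p$ for $r\le5$, and let $S_6=\{i:\chi_i=1\}$, which has $p\theta$ elements. Let
$$s_1=s_2=1,\qquad s_3=s_4=-1,\qquad s_5=s_6=0.$$

In the first mode, take $I$ sufficiently divisible and $A_1,\dots,A_6$ generic of the prescribed dimensions.

In the second mode, let $B=B^0\oplus B^1$, where $B^\epsilon$ has basis $b_i^\epsilon$, $i\in\mathbb Z/p$. Put
$$B_r=\langle\, b^0_i+b^1_{i+s_r}: i\in S_r\,\rangle .$$

In the third mode, let $C=C^0\oplus C^1$ and $C^\epsilon=\bigoplus_{k\in\mathbb Z/p}C_k^\epsilon$, where $\dim C^\epsilon_k=m$ is large and sufficiently divisible. Take spaces $D_{r,k}$ of dimension $2\nu_rm$ and linear maps
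$$\psi^0_{r,k}:D_{r,k}\to C^0_k,\qquad \psi^1_{r,k}:D_{r,k}\to C^1_{k+s_r}.$$
Let $C_r$ be the image of $\bigoplus_kD_{r,k}$ under $\psi^0+\psi^1$.

The four terms of type $(\frac12,\frac12,\frac12)$ are used to tile $A\otimes B^0\otimes C^1$ and $A\otimes B^1\otimes C^0$, two in each. It remains to choose the $\psi$'s so that the induced map to the quotient,
$$\bigoplus_{r=1}^6A_r\otimes B_r\otimes\bigoplus_kD_{r,k}\ \longrightarrow\ \bigoplus_{\epsilon=0,1}A\otimes B^\epsilon\otimes C^\epsilon, \tag{4}$$
is injective. This will also give each $C_r$ the required dimension.

*Step 3: injectivity.* The summand of the source indexed by $(r,i,k)$ maps into
$$A\otimes b_i^0\otimes C^0_k\ \oplus\ A\otimes b^1_{i+s_r}\otimes C^1_{k+s_r}.$$
So (4) is block diagonal, with one block for each value of $h=k-i$. Injectivity of a block is an open condition on the $\psi$'s. *We may therefore make a separate choice of the $\psi$'s for each $h$.*

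Fix $h$ and view its block as a graph. The vertex $(i,\epsilon)$ carries the target space $A\otimes C^\epsilon_{i+h}$. For $i\in S_r$, an edge from $(i,0)$ to $(i+s_r,1)$ carries the source space $A_r\otimes D_{r,i+h}$. Different edges involve different maps $\psi$.

Split each edge's space $D_{r,i+h}$ into two parts, and let each part map to one endpoint only. The dimensions of the parts, divided by $m$, are chosen as follows.

- An edge of term 5 or 6 gives $\nu_r$ to each endpoint.
- An edge of term 1, 2, 3 or 4 has endpoints at consecutive positions $i$ and $i+1$. It gives $\gamma-\beta F_i$ to the first and $\gamma+\beta F_i$ to the second.

The block now splits into one problem for each vertex. At $(i,\epsilon)$, one of the pairs $\{1,2\}$, $\{3,4\}$ has weights $\gamma-\beta F_i$, and the other has weights $\gamma+\beta F_{i-1}$. By (3), these weights are at least $\gamma-\nu^*/4\ge\nu^*/2$. Terms 5 and 6 have weights $\nu_5$ and $\chi_i\nu_6$, both at most $\nu^*$. By (2), the total load is
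$$\sum_r\lambda_rw_r=2\gamma-\beta(\chi_i-\theta)+\alpha\nu_5+\beta\chi_i=1 .$$
Lemma III.2 applies at every vertex, and proves that the block is injective. □

**Theorem III.4.** A rational profile with all entries in $(0,1/2]$ and volume at most $1$ is realizable in each of the following cases:

(a) $\nu_r\le2/5$ for all $r$;

(b) all triples are equal and $R\neq9$;

(c) $R=9$ and all triples equal $(\frac12,\mu,\nu)$.

*Proof.* Case (a): Add further triples satisfying (a) to make the volume exactly $1$. The vector $(\lambda_r)$ lies in the polytope cut out of $[0,\frac12]^R$ by the volume equation. Each vertex of this polytope has at most one coordinate other than $0$ and $1/2$. By Lemma III.1, it suffices to treat the vertices, with zero entries discarded. Then make the same reduction for $(\mu_r)$.

The resulting profiles have the form required in Lemma III.3. With $\nu^*=2/5$, the volume equation gives $\Sigma\ge4-2\nu^*=8\nu^*$, so they are realizable.

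Cases (b) and (c): If $R\le8$, use the eight coordinate boxes of type $(\frac12,\frac12,\frac12)$. Otherwise, increase the entries of the common triple within $(0,\frac12]$ until $R\lambda\mu\nu=1$, and order the modes so that $\lambda\ge\mu\ge\nu$.

We have $R\lambda\ge9/2$. This is clear in case (c), and for $R\geq10$ it follows from $R\lambda\ge R^{2/3}$. Hence, after the reduction in the first mode, a set $H$ of at least nine indices has $\lambda_r=1/2$, and at most one other index remains. It suffices to make the reduction in the second mode so that at least eight square triples remain. Lemma III.3 then applies with $\nu^*=\nu$.

If $\nu\le4/9$, any vertex will do. Indeed $\sum_r4\lambda_r\mu_r=4/\nu\ge9$, and the at most two nonsquare triples contribute less than $2$.

If $\nu>4/9$, then $\sum_{r\in H}\mu_r\geq9\mu>4$. Intersect the polytope for $(\mu_r)$ with the half-space $\sum_{r\in H}\mu_r\ge4$, and consider a vertex of the intersection.

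- If the new inequality is strict there, at most one coordinate is fractional, and so at least eight coordinates in $H$ equal $1/2$.
- If it is an equality, the volume equation determines the coordinate outside $H$, if there is one. The coordinates in $H$ then form a vertex of $\{\mu_r\in[0,\frac12]:\sum_{r\in H}\mu_r=4\}$. Eight of them equal $1/2$ and the rest vanish.

In both situations Lemma III.3 applies. □

## IV. THE THRESHOLD FOR GENERIC UNIQUENESS

**Theorem IV.1.** Fix a real profile with all entries in $(0,1/2)$. Assume that

(a) $\nu_r<2/5$ for all $r$, or

(b) all triples are equal and $R\neq9$.

Let $v$ be its volume, and consider a sequence of formats tending to it in the sense of Definition I.3. For all sufficiently large formats in the sequence, the following hold.

(i) If $v<1$, the join of $X_1,\dots,X_R$ has dimension $\sum_r\dim X_r$, and the BTD is generically unique.

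(ii) If $v>1$, generic boxes of the prescribed sizes span $A\otimes B\otimes C$. Thus every tensor has a BTD of these sizes, and no such BTD is essentially unique.

Statement (i) also holds for $R=9$ equal triples in $(0,1/2)^3$ with $\mu\nu<2/9$.

*Proof.* Case (i): Choose a rational profile $(\lambda_r',\mu_r',\nu_r')$ that is strictly larger in every entry and satisfies Theorem III.4. In the additional case $R=9$, take $\lambda'=1/2$. Fix a realization, in a format $I_0\times J_0\times K_0$.

Choose $\eta>0$ smaller than all entries of the given profile, and so small that $\lambda_r<(1-R\eta)\lambda'_r$ for all $r$, and likewise in the other modes. Set
$$a=\lceil\eta I\rceil,\qquad b=\lceil\eta J\rceil,\qquad c=\lceil\eta K\rceil.$$
For large formats, $a+3\le L_r$ and $L_r\le I<\eta^2JK\le bc$. The same holds in the other modes.

Let $I'$ be the largest multiple of $I_0$ not exceeding $I-Ra-1$. Then $I'/I\to1-R\eta$, so eventually $\lambda'_rI'\ge L_r$. Define $J'$ and $K'$ similarly. By Lemma III.1(i), the independent boxes required in Theorem II.1 exist, and that theorem gives the result.

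Case (ii): Choose a strictly smaller rational profile of volume greater than $1$, with equal triples in case (b). Scale its third entries down to obtain a profile $(\lambda'_r,\mu'_r,\nu'_r)$ of volume exactly $1$. By Theorem III.4 it is realizable, say in format $I_0\times J_0\times K_0$, and the boxes of a realization span the whole space.

Round $I,J,K$ up to multiples $I',J',K'$ of $I_0,J_0,K_0$, take a realization in that format, and project each mode onto $A$, $B$, $C$. The projected boxes still span. For large formats $\lambda'_rI'\le L_r$, and similarly in the other modes, so they lie in boxes of the prescribed sizes. Spanning is an open condition, so generic boxes span as well.

Finally, $\sum_rL_rM_rN_r>IJK$ for large formats. Any boxes of these sizes are then dependent. □

**Corollary IV.2.** Fix $R\ge2$ with $R\ne9$, and consider $R$ terms of size $(L,L,L)$ in an $n\times n\times n$ tensor, where $n\to\infty$ and $L/n\to\lambda>0$. Put
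$$\lambda_R=\min\{1/2,\ R^{-1/3}\}.$$
For large $n$, the BTD is generically unique if $\lambda<\lambda_R$, and is never unique if $\lambda>\lambda_R$.

*Proof.* The first statement is Theorem IV.1(i). If $L>n/2$, any two boxes meet nontrivially. If $RL^3>n^3$, any $R$ boxes are dependent. □

**Corollary IV.3.** Consider equal terms with limiting fractions $\lambda,\mu,\nu\in(0,1/2)$, along formats as in Definition I.3. Suppose that $\rho=1/(\lambda\mu\nu)$ exceeds $10$ and is not an integer. For large formats, a BTD with $\lfloor\rho\rfloor$ terms is generically unique. A generic tensor needs exactly $\lceil\rho\rceil$ terms, and this number suffices for every tensor.

*Proof.* Apply Theorem IV.1 with $R=\lfloor\rho\rfloor$ and $R=\lceil\rho\rceil$. Since $\dim X_r=(\lambda\mu\nu+o(1))IJK$, sums of $\lfloor\rho\rfloor$ terms are not dense. □

**Remark IV.4.** *The restrictions $R\ne9$ and $\nu_r<2/5$ come from the hypothesis $\Sigma\ge8\nu^*$ in Lemma III.3, and we do not know whether they are needed. For nine cubic terms, Theorem IV.1 gives generic uniqueness when $\lambda<\sqrt2/3\approx0.471$, and uniqueness fails when $\lambda>9^{-1/3}\approx0.481$. The interval between these values is left open, as are the boundary cases $v=1$ and $\lambda=\lambda_R$. The theorem is asymptotic and gives no explicit minimal size, although Theorem II.1 applies to individual formats. It does not cover $(L_r,L_r,1)$ terms, for which one limiting fraction is zero or one side stays bounded.*

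## V. COMPRESSION IN BLIND SIGNAL SEPARATION

In the experiments of [1], the data tensor is compressed before it is decomposed, and the separation fails when the compressed format is too small. For large multidimensional sources, Theorem IV.1 locates the point of failure.

Suppose that the observed tensor is $\mathcal Y=\sum_{r=1}^R\mathcal S_r$, where the source $\mathcal S_r$ lies in a fixed box of size $(L_r,M_r,N_r)$. Suppose also that, in each mode, the $R$ subspaces are linearly independent. We compress the three modes by linear maps $\Phi_1,\Phi_2,\Phi_3$ onto spaces of dimensions $I,J,K$.

**Corollary V.1.** Let the compressed formats tend to a profile satisfying the hypotheses of Theorem IV.1, and let them be sufficiently large.

(i) If $v<1$, then for generic sources in their boxes and generic $\Phi_j$, the compressed tensor has an essentially unique BTD. Its terms are the compressed sources $(\Phi_1\otimes\Phi_2\otimes\Phi_3)\mathcal S_r$.

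(ii) If $v>1$, the BTD of the compressed tensor is not essentially unique for any choice of the $\Phi_j$.

*Proof.* Since the subspaces in each mode are independent, the restrictions of $\Phi_j$ to them can be prescribed arbitrarily. Hence the compressed sources form a generic point of $\prod_rX_r$, and (i) follows from Theorem IV.1(i). Statement (ii) follows from Theorem IV.1(ii). □

Under these hypotheses, the data can thus be compressed to any fixed factor above $\sum_rL_rM_rN_r$ entries, the total size of the cores, without losing uniqueness. This is a statement about identifiability, and it does not provide an efficient algorithm for the separation.
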